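# Boundary correlations of every order for the zeros of complex Gaussian random polynomials

Claude

*Autonomous unpublished manuscript*

> Forrester and Honner found that the two-point correlation of the zeros of Gaussian Weyl polynomials decays along the boundary of the support as an inverse square, with the amplitude of the one-component plasma but the opposite sign. We determine the leading behaviour of the truncated $n$-point correlation for every $n$. Our polynomials have independent standard complex Gaussian coefficients in an orthonormal basis for a weight $e^{-NQ}$, where $Q$ is real analytic and strictly subharmonic near a droplet bounded by an analytic Jordan curve. For points within $O(N^{-1/2})$ of this curve the answer is a sum over spanning trees, with an error bound uniform from microscopic to macroscopic separations. The same formula, with the sign of each link reversed, holds for the determinantal plasma. We deduce sharp clustering bounds, cumulant asymptotics for statistics of the boundary layer, and a central limit theorem with explicit variance for the number of zeros in the droplet.

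## 1 Introduction

Let $\xi_0,\xi_1,\dots$ be independent standard complex Gaussian variables. The zeros of $\sum_{j\le N}\xi_jz^j/\sqrt{j!}$ fill a disk of radius $\sqrt N$ with density $1/\pi$, and all their distribution functions are given by Hannay's formula [2]. The two-dimensional one-component plasma at inverse temperature 2, which describes the eigenvalues of complex Gaussian matrices, fills the same disk. A superscript $+$ will refer to the zeros and a superscript $-$ to the plasma.

Forrester and Honner [1] compared the two systems at the boundary. Measure $x$ along the boundary and $y$ along the inward normal. The limiting densities are

$$
\varrho_1^-(y)=\frac{h(y)}{\pi},\qquad \varrho_1^+(y)=\frac1\pi\Big(1+\frac14(\log h)''(y)\Big),\qquad h(y)=\frac{1+\operatorname{erf}(\sqrt2y)}2 .\tag{1.1}
$$

Section 5 of [1] shows that, as $|x_1-x_2|\to\infty$, the truncated two-point functions behave as

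$$
\pm\frac{(\varrho_1^\pm)'(y_1)\,(\varrho_1^\pm)'(y_2)}{4(x_1-x_2)^2}.\tag{1.2}
$$

For the plasma this is an instance of Jancovici's screening law [3]. For the zeros it emerged at the end of a long expansion. One would like to know why the two answers agree up to sign, and whether the agreement survives for more points and other shapes.

The zeros are now well understood in the bulk, where there are variance formulas, central limit theorems and rapid clustering of all correlations [4, 5, 6]. The zeros at a macroscopic distance outside the disk are described in [7]. For the plasma in a general potential, the local limit at the boundary is universal [8, 9]. Ameur and Cronvall [10] found the leading term of the kernel between distant boundary points, which gives the general form of the lower sign in (1.2). The number variance of the plasma at the boundary is obtained in [11], and higher cumulants of its linear statistics are studied in [12].

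We know of no earlier asymptotic formula for the boundary correlations of all orders in either system. For $n\ge3$ the leading term of the kernel is not enough. If $n$ points are at mutual distances of order $L$, the individual terms of the truncated plasma correlation have size $L^{-n}$, but we shall see that $n-2$ successive orders cancel. In the setting of (1.2), what remains in both systems is

$$
\sum_{\mathcal T}\ \prod_{ij\in\mathcal T}\frac{\pm1}{4(x_i-x_j)^2}\ \prod_{j=1}^n\Big(\frac{d}{dy_j}\Big)^{\deg_{\mathcal T}j}\varrho_1^\pm(y_j),\tag{1.3}
$$

where $\mathcal T$ runs over the spanning trees on $\{1,\dots,n\}$. Theorem 1 proves this at finite $N$ for the admissible potentials defined in Section 2.1, which need no symmetry. It allows the separations to be of different orders and each point to be replaced by a group of nearby points. As in (1.2), the coordinates $y_j$ stay bounded.

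The proof uses Cauchy's determinant to turn Gram determinants into averages over interacting dipoles. This is the classical idea of bosonization. Its field-theoretic counterparts are the cancellation of chiral fermion loops [13] and the change of sign for bosonic fields [14]. Bounds by sums over trees go back to [15], and we take from [6] the use of divided differences for nearby zeros.

Section 2 defines the model and derives an exact representation of the orthonormal polynomials near the boundary. Section 3 applies it to the distribution functions. The tree formula is proved in Section 4, fluctuation formulas follow in Section 5, and Section 6 is a summary.

## 2 The orthonormal polynomials near the boundary

### 2.1 The model

Let $Q:\mathbb C\to\mathbb R$ be $C^2$, with $\liminf_{|z|\to\infty}Q(z)/\log|z|^2>1$, and put $q=\partial\bar\partial Q$. For $\tau$ near 1, let $\check Q_\tau$ be the largest subharmonic minorant of $Q$ that is at most $\tau\log|z|^2+O(1)$ at infinity. Put $S_\tau=\{\check Q_\tau=Q\}$.

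We assume throughout that $Q$ is *admissible*: the droplet $S=S_1$ is the closed region bounded by an analytic Jordan curve $\Gamma$, and near $S$ the function $Q$ is real analytic with $q>0$. It is standard that $\check Q_1$ is $C^1$, is harmonic outside $S$, and equals $\log|z|^2+O(1)$ at infinity.

Let $P_j$ be the orthonormal polynomials for $e^{-NQ}d^2z$, with positive leading coefficients, and let $P_j=0$ for $j<0$. Put

$$
F_N=\sum_{j=0}^N\xi_jP_j,\qquad K_N(z,z')=\sum_{j=0}^NP_j(z)\overline{P_j(z')}.
$$

We write $\rho_N^+$ for the distribution functions of the zeros of $F_N$. We write $\rho_N^-$ for those of the plasma, the determinantal process with kernel $K_N(z,z')e^{-N(Q(z)+Q(z'))/2}$. Their arguments are always distinct. The choice $Q=|z|^2$ gives the model of [1], rescaled by $\sqrt N$.

Truncated functions are defined by

$$
\sum_{I\neq\emptyset}\eta^I\rho^T(z_I)=\log\sum_I\eta^I\rho(z_I),\tag{2.1}
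$$

where $\eta^I=\prod_{l\in I}\eta_l$, the $\eta_l$ commute, $\eta_l^2=0$, and $\rho(z_\emptyset)=1$.

Let $\phi$ map the exterior of $S$ conformally onto $\{|w|>1\}$, with $\phi(\infty)=\infty$ and $\phi'(\infty)>0$. For $p\in\Gamma$, with outward unit normal $\nu(p)$, put

$$
\epsilon=N^{-1/2},\qquad \lambda(p)=\frac{|\phi'(p)|}{\sqrt{q(p)}},\qquad z_p(\zeta)=p+\frac{\mathrm i\epsilon\,\nu(p)\,\zeta}{\sqrt{q(p)}},\qquad \zeta=x+\mathrm iy .
$$

Constants may depend on $Q$ and on fixed parameters such as $n$ and $R$. They do not depend on $N$ or on the positions of the points.

### 2.2 Dependence on the degree

The first lemma is a regularity property of Laplacian growth (compare [16]). We include a proof of the form we need.

**Lemma 1.** *For $\tau$ near 1, the set $S_\tau$ is bounded by an analytic Jordan curve, and it lies in the interior of $S$ if $\tau<1$. Let $\phi_\tau$ be its normalized exterior map, and let $V_\tau$ be the harmonic function equal to $\check Q_\tau$ outside $S_\tau$. Both extend to a fixed neighbourhood of $\Gamma$ and are real analytic in $(\tau,z)$. Moreover*

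$$
\partial_\tau V_\tau=\log|\phi_\tau|^2,\qquad \partial_\tau\log|\phi_\tau(p)|\Big|_{\tau=1}=-\frac{\lambda(p)^2}2\quad(p\in\Gamma).\tag{2.2}
$$

*Proof.* Work in the Banach algebra of series $\sum c_kw^k$ on the unit circle with $\sum|c_k|r_0^{|k|}<\infty$, where $r_0>1$ is close to 1. Let $\psi_1=\phi^{-1}$ and $\psi=\psi_1+w\psi_1'f$, where $f$ is small, has no positive powers, and has real constant term. Let $\Pi_+$ retain the positive powers. The map

$$
\mathcal F(f)=\Big(\Pi_+\big[w\psi_1'\,(\partial Q)\circ\psi\big],\ \frac1{2\pi\mathrm i}\oint(\partial Q)\circ\psi\,d\psi\Big)
$$

is real analytic. Its second component is real, being the integral of $q/\pi$ over the region enclosed by the image of the circle.

On $\Gamma$ we have $\partial Q=G$, where $G=\partial V_1=1/z+O(z^{-2})$ is holomorphic outside $S$. Hence $\mathcal F(0)=(0,1)$. Differentiating $\partial Q=G$ along $\Gamma$ gives $(\partial^2Q-G')w\psi_1'=q\,\overline{w\psi_1'}$. The first variation of the square bracket is therefore

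$$
(w\psi_1')^2G'f+2q|\psi_1'|^2\operatorname{Re}f .
$$

The first term has no positive powers. It follows, using the area description of the second component, that $d\mathcal F(0)f$ consists of the positive part and the constant term of the real function $2q|\psi_1'|^2\operatorname{Re}f$. This linear map is an isomorphism. Thus $\mathcal F(f)=(0,\tau)$ has a solution analytic in $\tau$, and it defines an analytic Jordan curve $\Gamma_\tau$.

The equation says that $\partial Q|_{\Gamma_\tau}$ extends holomorphically to the exterior as $\tau/z+O(z^{-2})$. Integration gives a harmonic function $V_\tau=\tau\log|z|^2+O(1)$ such that $Q-V_\tau$ and its gradient vanish on $\Gamma_\tau$. Since $q>0$, we have $Q>V_\tau$ off $\Gamma_\tau$ in a fixed neighbourhood of $\Gamma$. Further out this holds by continuity in $\tau$ and the growth of $Q$. The $C^1$ function equal to $Q$ inside $\Gamma_\tau$ and to $V_\tau$ outside is therefore a subharmonic minorant of $Q$. By the maximum principle it is $\check Q_\tau$, so $\Gamma_\tau=\partial S_\tau$.

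The function $\partial_\tau V_\tau$ is harmonic outside $S_\tau$, vanishes on $\Gamma_\tau$, and grows as $\log|z|^2$. This gives the first formula. At $\tau=1$ the derivative $\dot f$ satisfies $2q|\psi_1'|^2\operatorname{Re}\dot f=1$. So the curves move strictly outwards, and $\partial_\tau\log\phi_\tau=-\dot f\circ\phi$ gives the second formula. ∎

Define the locally holomorphic function $g_\tau$ by $2\operatorname{Re}g_\tau=V_\tau$, with $g_\tau-\tau\log\phi_\tau$ single valued and real at infinity. By (2.2), $\partial_\tau g_\tau=\log\phi_\tau$.

We use two results of Hedenmalm and Wennman [8, §1.3 and Proposition 2.2.2], stated in our normalization. First, for every $M$,

$$
P_j(z)=N^{1/4}e^{Ng_\tau(z)}\Big(\sum_{m<M}N^{-m}B_{m,\tau}(z)+O(N^{-M})\Big),\qquad \tau=j/N,\tag{2.3}
$$

uniformly for $\tau$ near 1 and $z$ within $O(\epsilon)$ of the exterior of $S_\tau$. The $B_{m,\tau}$ are holomorphic across $\partial S_\tau$, and $|B_{0,1}|^2=|\phi'|\sqrt{q/(2\pi^3)}$ on $\Gamma$. Second, for $\tau$ near 1,

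$$
|P_j|^2\le CNe^{N\check Q_\tau}\qquad(j\le\tau N).\tag{2.4}
$$

The recursion in [8, §1.3] constructs $B_{m,\tau}$ from $\phi_\tau$ and $(Q-V_\tau)\circ\phi_\tau^{-1}$ in finitely many steps. The steps are differentiation, sums, products, exponentials, powers and logarithms of nonvanishing functions, and averages and Szegő projections on the unit circle. Each preserves joint real analyticity. By Lemma 1, $B_{m,\tau}(z)$ is therefore real analytic in $(\tau,z)$.

### 2.3 A superposition of geometric sequences

Fix a large integer $\kappa$. For a function $\mu$ on $\mathbb R$ and a point $p\in\Gamma$, put

$$
\|\mu\|=\int(1+|u|)^\kappa|\mu(u)|\,du,\qquad \hat\mu(t)=\int\mu(u)e^{-t(1+\mathrm iu)}du,
$$

$$
v[p,\mu]=\big(\sqrt\epsilon\,\phi(p)^{-k}\hat\mu(\epsilon k)\big)_{k\ge0}\in\ell^2 .
$$

**Lemma 2.** *Fix $R$ and $\kappa$. For large $N$, $p\in\Gamma$ and $|\zeta|\le R$ there is an exact identity*

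$$
\big(P_{N-k}(z_p(\zeta))\big)_{k\ge0}=E_p(\zeta)\,v[p,\mu_{p,\zeta}],
$$

*where $E_p$ is holomorphic and*

$$
\frac{|E_p(\zeta)|^2e^{-NQ(z_p(\zeta))}}{Nq(p)}=\frac{e^{-2y^2}}{\sqrt{2\pi^3}}+O(\epsilon).\tag{2.5}
$$

*There is also $\mu^0_{p,\zeta}$, independent of $N$, with $\|\mu^0_{p,\zeta}\|\le C$, $\|\mu_{p,\zeta}-\mu^0_{p,\zeta}\|\le C\epsilon$ and*

$$
\hat\mu^0_{p,\zeta}(t)=\sqrt\lambda\,\exp\big(-\mathrm i\lambda t\zeta-\lambda^2t^2/4+\mathrm i\gamma t^2\big).\tag{2.6}
$$

*Here $\lambda=\lambda(p)$, and $\gamma=\gamma(p)$ is real. Both $\mu_{p,\zeta}$ and $\mu^0_{p,\zeta}$ are holomorphic in $\zeta$.*

*Proof.* Write $z=z_p(\zeta)$ and take $E_p(\zeta)=(N/\lambda)^{1/2}B_{0,1}(p)e^{Ng_1(z)}$. The function $Q-V_1$ vanishes with its gradient on $\Gamma$ and has Laplacian $4q$. Hence $N(Q-V_1)(z)=2y^2+O(\epsilon)$, which gives (2.5).

Taylor's formula in $\tau$ gives

$$
N(g_{1-\epsilon t}-g_1)(z)=-\frac t\epsilon\log\phi(z)+t^2H(\epsilon t,z),
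$$

where $H$ is smooth and, by (2.2), $H(0,p)=-\lambda^2/4+\mathrm i\gamma$. Choose a small $\delta>0$ so that $\operatorname{Re}H(s,z)\le-c<0$ for $|s|\le\delta$ and $z$ near $\Gamma$. Let $\chi\in C_c^\infty(-\delta,\delta)$ equal 1 on $[-\delta/2,\delta/2]$. For $t\in\mathbb R$ set

$$
A(t,\epsilon)=\chi(\epsilon t)\sqrt\lambda\,\exp\Big(-\frac t\epsilon\log\frac{\phi(z)}{\phi(p)}+t^2H(\epsilon t,z)\Big)\sum_{m<M}\epsilon^{2m}\frac{B_{m,1-\epsilon t}(z)}{B_{0,1}(p)} .
$$

The function $\epsilon^{-1}\log(\phi(z)/\phi(p))$ is smooth down to $\epsilon=0$, where it equals $\mathrm i\lambda\zeta$. Thus $A$ and each of its derivatives in $(t,\epsilon)$ is $O(e^{-c't^2})$, and $A(t,0)$ is the right side of (2.6). Fourier inversion of $e^tA(t,\epsilon)$ produces $\mu^\epsilon$ with

$$
\hat\mu^\epsilon=A(\cdot,\epsilon),\qquad \|\mu^0\|\le C,\qquad \|\mu^\epsilon-\mu^0\|\le C\epsilon .
$$

It remains to absorb the errors

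$$
r_k=\frac{\phi(p)^kP_{N-k}(z)}{\sqrt\epsilon\,E_p(\zeta)}-A(\epsilon k,\epsilon).
$$

For $k\le\delta N/2$, (2.3) gives $r_k=O(\epsilon^{2M}e^{-c'\epsilon^2k^2})$. For $\delta N/2<k\le N$, (2.4) and (2.5) give $r_k=O(e^{-c''N})$, because $\check Q_{1-\delta/2}<Q$ near $\Gamma$. For $k>N$ we have $r_k=0$. Consequently

$$
\mu'(u)=\frac{\epsilon}{2\pi}\mathbf 1_{|u|\le\pi/\epsilon}\sum_{k\ge0}r_ke^{\epsilon k(1+\mathrm iu)}
$$

satisfies $\hat\mu'(\epsilon k)=r_k$ and $\|\mu'\|=O(\epsilon^{2M-\kappa-1})$. Take $2M\ge\kappa+2$ and $\mu_{p,\zeta}=\mu^\epsilon+\mu'$. Every step is holomorphic in $\zeta$. ∎

## 3 The distribution functions

Fix a partition of $\{1,\dots,n\}$ into nonempty groups $C_1,\dots,C_r$. We consider base points $p_1,\dots,p_r\in\Gamma$ and configurations

$$
z_l=z_{p_j}(\zeta_l),\qquad |\zeta_l|\le R\qquad(l\in C_j).\tag{3.1}
$$

For $I\subset\{1,\dots,n\}$ put $I_j=I\cap C_j$ and $\rho_I^\pm=\rho_N^\pm(z_I)/\prod_j(Nq(p_j))^{|I_j|}$. Write

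$$
L_{ij}=\sqrt N|p_i-p_j|,\qquad L=\min_{i<j}L_{ij},\qquad c_{ij}=\frac{\lambda(p_i)\lambda(p_j)}{4N|\phi(p_i)-\phi(p_j)|^2},\tag{3.2}
$$

with the convention $L=\sqrt N$ when $r=1$. Then $c_{ij}\asymp L_{ij}^{-2}$ and $\epsilon=O(1/L)$.

### 3.1 Reduction to Gram determinants

Let $F^{(j)}(\zeta)=F_N(z_{p_j}(\zeta))/E_{p_j}(\zeta)$. For the plasma, $\rho_I^-$ is the covariance determinant of the values $F^{(j)}(\zeta_l)$, $l\in I_j$, $j\le r$, multiplied by the left side of (2.5) at each point.

For the zeros, Hannay's formula [2], [17, §3.4] reads

$$
\rho_I^+=\frac{\mathbb E\big[\prod_{j}\prod_{l\in I_j}|F^{(j)\prime}(\zeta_l)|^2\ \big|\ \text{all these }F^{(j)}(\zeta_l)=0\big]}{\pi^{|I|}\det\operatorname{Cov}\big(F^{(j)}(\zeta_l)\big)} .
$$

If $I_j=\{l_1<\dots<l_m\}$, introduce the divided differences

$$
U_{l_a}=F^{(j)}[\zeta_{l_1},\dots,\zeta_{l_a}],\qquad U'_{l_a}=F^{(j)}[\zeta_{l_1},\dots,\zeta_{l_m},\zeta_{l_a}],
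$$

and let $\mathcal V_j$ be the Vandermonde product of $\zeta_{I_j}$. The values at the points of $I_j$ are obtained from the $U_l$ by a triangular map of determinant $\mathcal V_j$. When these values vanish,

$$
F^{(j)\prime}(\zeta_l)=U_l'\prod_{l'\in I_j\setminus\{l\}}(\zeta_l-\zeta_{l'}).
$$

For $J\subset I$, let $D_{I,J}$ be the covariance determinant of $(U_I,U'_J)$. The conditional covariance $\Sigma$ of $U_I'$ has principal minors $D_{I,J}/D_{I,\emptyset}$. The conditional mean of $\exp\sum\vartheta_l|U_l'|^2$ is $\det(1-\operatorname{diag}(\vartheta)\Sigma)^{-1}$. Writing $[\vartheta^I]$ for the coefficient of $\prod_{l\in I}\vartheta_l$, we obtain

$$
\rho_I^+=\pi^{-|I|}\prod_j|\mathcal V_j|^2\ [\vartheta^I]\Big(\sum_{J\subset I}(-1)^{|J|}\vartheta^JD_{I,J}\Big)^{-1}.\tag{3.3}
$$

Here we may impose $\vartheta_l^2=0$. So the plasma is described by a Gram determinant, and the zeros by the reciprocal of a sum of Gram determinants.

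Apply Lemma 2 with $R+1$ in place of $R$, and use Cauchy's integral formula for the divided differences. All the determinants above then become Gram determinants of at most $2n$ vectors $v[p_j,\mu_\alpha]$, with

$$
\|\mu_\alpha^0\|\le C,\qquad\|\mu_\alpha-\mu_\alpha^0\|\le C\epsilon.\tag{3.4}
$$

Each $\hat\mu^0_\alpha$ is the corresponding value or divided difference of (2.6).

### 3.2 Gram determinants as interacting dipoles

Consider such a family of vectors, indexed by $\mathcal A=\mathcal A_1\sqcup\dots\sqcup\mathcal A_r$. The part $\mathcal A_j$ has base point $p_j$ and may be empty. Put

$$
m_j(s)=\det\Big[\int_{2s/\lambda(p_j)}^\infty\hat\mu_\alpha^0(t)\overline{\hat\mu_\beta^0(t)}\,dt\Big]_{\alpha,\beta\in\mathcal A_j},\qquad\partial_j=\frac{\partial}{\partial s_j}.
$$

**Lemma 3.** *Let $L\ge1$, and let $\kappa$ be large in terms of $n$. To each family one can assign a polynomial $D_{\mathcal A}(e)$ in variables $(e_{ij})_{i<j}$, of degree at most one in each, with these properties.*

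1. *At $e_{ij}=c_{ij}$ it equals the Gram determinant.*
2. *If $e_{ij}=0$ across a division of $\{1,\dots,r\}$ into two sets, it is the product of the polynomials of the two subfamilies.*
3. *Its coefficients are bounded, and they differ by $O(1/L)$ from those of*

$$
D^0_{\mathcal A}(e)=\prod_{i<j}(1-e_{ij}\partial_i\partial_j)\prod_jm_j(s_j)\Big|_{s=0}.\tag{3.5}
$$

*Proof.* Write $w_j=\phi(p_j)$. For $\alpha\in\mathcal A_j$ put

$$
X_\alpha=w_j^{-1}e^{-\epsilon(1+\mathrm iu_\alpha)},\qquad Y_\alpha=w_je^{-\epsilon(1-\mathrm iu'_\alpha)},
$$

and let $d\boldsymbol\mu=\prod_\alpha\mu_\alpha(u_\alpha)\overline{\mu_\alpha(u'_\alpha)}\,du_\alpha\,du'_\alpha$. By summing geometric series and using multilinearity, the Gram determinant equals

$$
\int\det\Big[\frac{\epsilon}{1-X_\alpha Y_\beta}\Big]_{\alpha,\beta\in\mathcal A}d\boldsymbol\mu .
$$

By Cauchy's formula, the integrand is the product of its diagonal entries and $\prod_{\alpha<\beta}(1+f_{\alpha\beta})$, where

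$$
f_{\alpha\beta}=-\frac{(1-X_\alpha Y_\alpha)(1-X_\beta Y_\beta)}{(1-X_\alpha Y_\beta)(1-X_\beta Y_\alpha)} .
$$

Let $1+\Phi_{ij}=\prod_{\alpha\in\mathcal A_i,\beta\in\mathcal A_j}(1+f_{\alpha\beta})$ and define

$$
D_{\mathcal A}(e)=\int\prod_j\det\Big[\frac{\epsilon}{1-X_\alpha Y_\beta}\Big]_{\mathcal A_j}\ \prod_{i<j}\Big(1+e_{ij}\frac{\Phi_{ij}}{c_{ij}}\Big)\,d\boldsymbol\mu .\tag{3.6}
$$

Properties 1 and 2 follow at once.

For property 3, put

$$
\sigma_{\alpha\beta}=2+\mathrm i(u_\alpha-u'_\beta),\qquad \sigma_j=\sum_{\alpha\in\mathcal A_j}\sigma_{\alpha\alpha},\qquad\Lambda=1+\sum_\alpha(|u_\alpha|+|u'_\alpha|).
$$

We always have $|1-X_\alpha Y_\beta|\ge1-e^{-2\epsilon}\ge\epsilon$. Within one part, $X_\alpha Y_\beta=e^{-\epsilon\sigma_{\alpha\beta}}$, so

$$
\frac{1-X_\alpha Y_\alpha}{\epsilon}=\sigma_{\alpha\alpha}+O(\epsilon\Lambda^2),\qquad\frac{\epsilon}{1-X_\alpha Y_\beta}=\frac1{\sigma_{\alpha\beta}}+O(\epsilon\Lambda).
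$$

For $\alpha\in\mathcal A_i$ and $\beta\in\mathcal A_j$ with $i\ne j$, we have $|X_\alpha Y_\beta-w_j/w_i|\le2\epsilon\Lambda$. Hence $|1-w_j/w_i|\le3\Lambda|1-X_\alpha Y_\beta|$, and

$$
\frac{\epsilon}{1-X_\alpha Y_\beta}=\frac{\epsilon}{1-w_j/w_i}+O(\Lambda^2L_{ij}^{-2}).
$$

These estimates hold for all real $u,u'$. Since $\epsilon=O(1/L_{ij})$, they give

$$
f_{\alpha\beta}=-\frac{\epsilon^2\sigma_{\alpha\alpha}\sigma_{\beta\beta}}{|w_i-w_j|^2}+O(\Lambda^{C}L_{ij}^{-3}),\qquad
\frac{\Phi_{ij}}{c_{ij}}=-\frac{2\sigma_i}{\lambda(p_i)}\,\frac{2\sigma_j}{\lambda(p_j)}+O(\Lambda^{C}/L),
$$

with exponents depending only on $n$. Insert these approximations in (3.6) and replace each $\mu_\alpha$ by $\mu^0_\alpha$. For large $\kappa$, (3.4) shows that the coefficients are bounded and change by $O(1/L)$. Finally, multilinearity gives

$$
m_j(s)=\int e^{-2s\sigma_j/\lambda(p_j)}\det[1/\sigma_{\alpha\beta}]_{\mathcal A_j}\prod_{\alpha\in\mathcal A_j}\mu^0_\alpha(u_\alpha)\overline{\mu^0_\alpha(u'_\alpha)}\,du_\alpha\,du'_\alpha .
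$$

Each factor $2\sigma_j/\lambda(p_j)$ is therefore produced by $-\partial_j$, and we obtain (3.5). ∎

### 3.3 An identity for trees

To use (3.5) in (3.3) and (2.1), we must take its reciprocal and its logarithm. Fix a tree $\mathcal T$ on $\{1,\dots,r\}$, impose $e_{ij}^2=0$, and put

$$
\mathcal O_\pm=\prod_{ij\in\mathcal T}(1\pm e_{ij}\partial_i\partial_j).
$$

**Lemma 4.** *For smooth functions $\ell_j(s_j)$ with values in a finite-dimensional commutative algebra,*

$$
\mathcal O_+\exp\sum_j\ell_j=\exp\Big(\sum_{\mathcal T'\subset\mathcal T}\ \prod_{ij\in\mathcal T'}e_{ij}\prod_{j\in\mathcal T'}\ell_j^{(\deg_{\mathcal T'}j)}\Big),\tag{3.7}
$$

*where $\mathcal T'$ runs over the subtrees, single vertices included. Consequently*

$$
\Big(\mathcal O_-\exp\sum_j\ell_j\Big)^{-1}=\mathcal O_+\exp\Big(-\sum_j\ell_j\Big).\tag{3.8}
$$

*Proof.* Add the edges one at a time, and let $Z$ be the exponent belonging to the forest built so far. A new edge $ij$ joins two different components, so $\partial_i\partial_jZ=0$. Hence

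$$
(1+e_{ij}\partial_i\partial_j)\exp Z=\exp(Z+e_{ij}\,\partial_iZ\,\partial_jZ).
$$

The new terms are exactly those of the subtrees containing $ij$. This proves (3.7). A tree has one more vertex than it has edges, so replacing $(e,\ell)$ by $(-e,-\ell)$ changes the sign of the whole exponent. This proves (3.8). ∎

Identity (3.8) is the source of the sign in (1.2).

## 4 Correlations along the boundary

### 4.1 The tree formula

The local limits are described by the kernel

$$
\mathcal K(\zeta,\zeta')=\int_0^\infty e^{-\mathrm it(\zeta-\bar\zeta')-t^2/2}\,dt,\qquad\mathcal K(\zeta,\zeta)=\sqrt{2\pi}\,e^{2y^2}h(y).
$$

Let $\varrho^+$ denote the distribution functions of the zeros of the Gaussian entire function with covariance $\mathcal K$. Let

$$
\varrho^-(\zeta_I)=\det[\mathcal K(\zeta_l,\zeta_{l'})]_{l,l'\in I}\prod_{l\in I}\frac{e^{-2y_l^2}}{\sqrt{2\pi^3}} .
$$

The one-point functions are those in (1.1). On a function of several points, let $\partial_\perp=\sum_l\partial/\partial y_l$, the derivative under a common normal displacement. Finally put

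$$
W(p_1,\dots,p_r)=\sum_{\mathcal T}\prod_{ij\in\mathcal T}(1+L_{ij})^{-2},
$$

summed over the spanning trees on $\{1,\dots,r\}$.

**Theorem 1.** *Let $Q$ be admissible, and fix $n$ and $R$. There is $L_0$ such that, uniformly over all configurations (3.1) with $L\ge L_0$, and with $c_{ij}$ as in (3.2),*

$$
\frac{\rho_N^{\pm,T}(z_1,\dots,z_n)}{\prod_j(Nq(p_j))^{|C_j|}}=\sum_{\mathcal T}\ \prod_{ij\in\mathcal T}(\pm c_{ij})\ \prod_{j=1}^r\partial_\perp^{\,\deg_{\mathcal T}j}\varrho^{\pm,T}(\zeta_{C_j})+O\Big(\frac{W(p_1,\dots,p_r)}{L}\Big).\tag{4.1}
$$

For $r=1$ this says that the rescaled correlations equal $\varrho^{\pm,T}+O(N^{-1/2})$.

*Proof.* In the formulas of Section 3.1, replace each Gram determinant by its polynomial from Lemma 3. This defines functions $\rho_I(e)$ with $\rho_I(c)=\rho^\pm_I$. Define $\rho_I^0(e)$ in the same way from (3.5) and the leading term of (2.5).

We first check the denominators in (3.3). The value $D^0_{I,\emptyset}(0)$ is a product of Gram determinants, in $L^2((0,\infty),e^{-t^2/2}dt)$, of successive divided differences of $\zeta\mapsto e^{-\mathrm it\zeta}$. These functions depend continuously on the nodes and are linearly independent, even when nodes coincide. By compactness, $D^0_{I,\emptyset}(0)$ is bounded below by a positive constant. The same observation shows that the functions $\varrho^+$ are smooth across coincident points.

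For large $L_0$, the functions $\rho_I(e)$ and $\rho^0_I(e)$ are therefore holomorphic and bounded on a fixed polydisc about $e=0$, and they differ there by $O(1/L)$. The same holds for

$$
\Psi(e)=[\eta_1\cdots\eta_n]\log\sum_I\eta^I\rho_I(e)
$$

and its counterpart $\Psi^0(e)$. The left side of (4.1) is $\Psi(c)$. This already proves the case $r=1$.

Suppose $e$ vanishes across a division of $\{1,\dots,r\}$ into two nonempty sets. By property 2 of Lemma 3, the sum $\sum_I\eta^I\rho_I(e)$ factorizes, so $\Psi(e)=0$. Every monomial in the Taylor series of $\Psi$ thus corresponds to a connected graph on $\{1,\dots,r\}$. It is therefore divisible by $e^{\mathcal T}=\prod_{ij\in\mathcal T}e_{ij}$ for some spanning tree $\mathcal T$. Since $c_{ij}=O(L^{-2})$, Cauchy's estimates give

$$
\Psi(c)=\sum_{\mathcal T}c^{\mathcal T}[e^{\mathcal T}]\Psi+O(W/L^2)=\sum_{\mathcal T}c^{\mathcal T}[e^{\mathcal T}]\Psi^0+O(W/L).\tag{4.2}
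$$

To compute $[e^{\mathcal T}]\Psi^0$, set $e_{ij}=0$ off $\mathcal T$ and impose $e_{ij}^2=0$. By (2.6), the $m_j(s)$ are covariance determinants for the kernel

$$
\mathcal K_s(\zeta,\zeta')=\int_{2s}^\infty e^{-\mathrm it(\zeta-\bar\zeta')-t^2/2}dt=e^{-2\mathrm is(\zeta-\bar\zeta')-2s^2}\,\mathcal K(\zeta-\mathrm is,\zeta'-\mathrm is).\tag{4.3}
$$

We claim that

$$
\rho_I^0(e)=\mathcal O_\pm\prod_j\varrho^\pm(\zeta_{I_j}-\mathrm is_j)\Big|_{s=0}.\tag{4.4}
$$

For the plasma this follows from (3.5) and (4.3), because $e^{4sy-2s^2}e^{-2y^2}=e^{-2(y-s)^2}$.

For the zeros, the sum over $J$ in (3.3) equals $\mathcal O_-\prod_j\mathcal M_j(s_j)$ at $s=0$. Here $\mathcal M_j(s)$ is the same sum for the single group $I_j$ and the kernel $\mathcal K_s$. Its constant term in $\vartheta$ is positive, so it has a logarithm. By (3.8), the reciprocal of the sum is $\mathcal O_+\prod_j\mathcal M_j(s_j)^{-1}$ at $s=0$.

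Now apply (3.3) to one group. It shows that $\pi^{-|I_j|}|\mathcal V_j|^2[\vartheta^{I_j}]\mathcal M_j(s)^{-1}$ is the distribution function of the zeros for the covariance $\mathcal K_s$. The prefactor in (4.3) amounts to multiplying the random function by a zero-free function. This distribution function is therefore $\varrho^+(\zeta_{I_j}-\mathrm is)$, and (4.4) follows.

Summing (4.4) over $I$ gives

$$
\sum_I\eta^I\rho^0_I(e)=\mathcal O_\pm\exp\sum_j\ell_j(s_j)\Big|_{s=0},\qquad\ell_j(s)=\sum_{\emptyset\neq I\subset C_j}\eta^I\varrho^{\pm,T}(\zeta_I-\mathrm is).
$$

By (3.7), the coefficient of $e^{\mathcal T}$ in the logarithm is $(\pm1)^{r-1}\prod_j\ell_j^{(\deg_{\mathcal T}j)}(0)$. Each $\partial_j$ acts as $-\partial_\perp$, and the total number of derivatives is even. Taking the coefficient of $\eta_1\cdots\eta_n$ and substituting in (4.2) proves (4.1). ∎

Take $Q=|z|^2$, one point in each group, and $p_j=e^{\mathrm ix_j/\sqrt N}$. As $N\to\infty$, $c_{ij}\to1/(4(x_i-x_j)^2)$, and we obtain (1.3). The case $n=2$ is the result (1.2) of [1].

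The plasma with $n=3$ provides a separate check. With $x_{ij}=x_i-x_j$, we have $\mathcal K(\zeta_i,\zeta_j)=(\mathrm ix_{ij}-y_i-y_j)^{-1}+O(|x_{ij}|^{-3})$. Twice the real part of the cyclic product of three kernels then has leading term $-2y_1/(x_{12}^2x_{13}^2)$ plus cyclic permutations. After multiplication by the weights in $\varrho^-$, this agrees with (1.3).

### 4.2 Sharp clustering

The tree bound holds without any separation assumption, and it cannot be improved.

**Theorem 2.** *Let $Q$ be admissible, and fix $n\ge2$ and $R>0$. For large $N$ and all $p_1,\dots,p_n\in\Gamma$,*

$$
\sup_{|y_1|,\dots,|y_n|\le R}N^{-n}\big|\rho_N^{\pm,T}\big(z_{p_1}(\mathrm iy_1),\dots,z_{p_n}(\mathrm iy_n)\big)\big|\le C\,W(p_1,\dots,p_n).\tag{4.5}
$$

*If $\min_{i<j}L_{ij}$ exceeds a sufficiently large constant, the supremum is also at least $C^{-1}W(p_1,\dots,p_n)$.*

*Proof.* If the upper bound fails, there is a sequence of configurations with $N\to\infty$ along which the ratio to $W$ diverges. Pass to a subsequence on which each $L_{ij}$ is bounded or tends to infinity. This divides the points into groups. Choose a base point in each group. The configurations then have the form (3.1) with some fixed larger $R$, and $L\to\infty$.

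Theorem 1 bounds the correlation by a constant times the tree sum of the base points. Joining each remaining point to its own base point shows that this sum is $O(W(p_1,\dots,p_n))$. This is a contradiction.

For the lower bound, the derivatives of $\varrho_1^\pm$ are linearly independent on $[-R,R]$. Otherwise this real analytic function would be an exponential polynomial, which is impossible because it tends to $0$ at $-\infty$ and to $1/\pi$ at $+\infty$.

Apply (4.1) with one point in each group, and collect the trees by their degree sequences. The resulting products of derivatives are linearly independent, and all tree weights have the same sign. By equivalence of norms in finite dimensions, the supremum of the main term is at least a constant times $W$. For large $L$ this dominates the error. ∎

In particular, at fixed distinct boundary points the rescaled truncated $n$-point function has exact order $N^{-(n-1)}$, in the sense of this supremum.

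## 5 Fluctuation formulas

For bounded $y$ and large $N$, the map $(p,y)\mapsto z_p(\mathrm iy)$ gives coordinates near $\Gamma$. Let $x$ be the counterclockwise parameter on $\Gamma$ with $dx=\sqrt{Nq}\,|dp|$. Then

$$
Nq(p)\,d^2z=(1+O(\epsilon))\,dx\,dy.
$$

If $p'$ has bounded displacement $x$ from $p$, then $z_{p'}(\mathrm iy)=z_p(x+\mathrm iy+O(\epsilon))$.

### 5.1 Statistics of the boundary layer

Let $a$ be real and continuous on $\Gamma$. Let $g$ be real, bounded and measurable on $\mathbb R$, with compact support. Write $A_N(a,g)$ for the sum of $a(p)g(y)$ over the points of either system.

**Theorem 3.** *Let $Q$ be admissible. For every $n\ge1$ there is a constant $\gamma_n^\pm(g)$, independent of $Q$ and $a$, such that the $n$-th cumulant satisfies*

$$
N^{-1/2}\operatorname{Cum}_nA_N(a,g)\to\gamma_n^\pm(g)\int_\Gamma a^n\sqrt q\,|dp|.\tag{5.1}
$$

*If $n\ge2$ and $a_1,\dots,a_n$ have disjoint closed supports, then $N^{(n-2)/2}$ times the joint cumulant of the $A_N(a_j,g_j)$ converges to*

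$$
\sum_{\mathcal T}\ \prod_j\Big(\int g_j\,(\varrho_1^\pm)^{(\deg_{\mathcal T}j)}dy\Big)\int_{\Gamma^n}\prod_{ij\in\mathcal T}\frac{\pm\lambda(p_i)\lambda(p_j)}{4|\phi(p_i)-\phi(p_j)|^2}\prod_ja_j(p_j)\sqrt{q(p_j)}\,|dp_j| .\tag{5.2}
$$

*Proof.* The joint cumulant of linear statistics with test functions $f_1,\dots,f_n$ is the sum, over partitions $\{B_1,\dots,B_m\}$ of $\{1,\dots,n\}$, of

$$
\int\rho_N^{\pm,T}(z_1,\dots,z_m)\prod_{k=1}^m\Big(\prod_{l\in B_k}f_l(z_k)\Big)d^2z_k .
$$

For (5.1), use as variables $p_1$, the displacements $x_2,\dots,x_m$ from $p_1$, and the $y_k$. The variable $p_1$ contributes $\sqrt{Nq(p_1)}\,|dp_1|$. The rescaled integrand converges by the case $r=1$ of Theorem 1. By Theorem 2 it is dominated by $C\sum_{\mathcal T}\prod_{ij\in\mathcal T}(1+|x_i-x_j|)^{-2}$, with $x_1=0$. This bound is integrable, as one sees by removing leaves one at a time. Dominated convergence gives (5.1).

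With disjoint supports, only the partition into single elements contributes, and $L\asymp\sqrt N$. Substituting (4.1) gives (5.2). ∎

By (5.1), all cumulants of $N^{-1/4}A_N(a,g)$ beyond the second tend to zero. After centring, this variable has a Gaussian limit, possibly degenerate.

### 5.2 The number variance at the boundary

For a domain in the bulk, Section 4.2 of [1] gives the number variance of the zeros as $\zeta(3/2)/(8\pi^{3/2})$ per unit of rescaled perimeter, where $\zeta(\cdot)$ is the Riemann zeta function. We now let the perimeter run inside the boundary layer.

Let $\omega_y$ be the probability density on $t>0$ proportional to $e^{2ty-t^2/2}$. Write $\bar t_y$ for its mean and $\omega_y^{*m}$ for its $m$-fold convolution.

**Theorem 4.** *Let $Q$ be admissible and fix $b\in\mathbb R$. Let $\mathcal N_b$ count the zeros of $F_N$ enclosed by the curve $\{z_p(\mathrm ib):p\in\Gamma\}$, so that $\mathcal N_0$ counts the zeros in the droplet. Then*

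$$
\operatorname{Var}\mathcal N_b\sim v(b)\sqrt N\int_\Gamma\sqrt q\,|dp|,\qquad v(b)=\frac1{2\pi}\sum_{m\ge1}\frac1{m^2}\int_0^\infty(t-m\bar t_b)^2\,\omega_b^{*m}(t)^2\,dt>0,\tag{5.3}
$$

*and $(\mathcal N_b-\mathbb E\mathcal N_b)/\sqrt{\operatorname{Var}\mathcal N_b}$ converges in law to a standard Gaussian.*

*Proof.* Let $g$ be smooth, equal to 0 near $-\infty$ and to 1 near $+\infty$. Let $f=g(y)$ in the layer, extended by 1 inside and by 0 outside. The standard covariance formula [4], [17, §3.5] is

$$
\operatorname{Var}\sum_{F_N(z)=0}f(z)=\frac1{16\pi^2}\iint\Delta f(z)\,\Delta f(z')\sum_{m\ge1}\frac{\Theta_N^m}{m^2}\,d^2z\,d^2z',\qquad\Theta_N=\frac{|K_N(z,z')|^2}{K_N(z,z)K_N(z',z')}.
$$

Here $\Delta f=Nq\,(g''(y)+O(\epsilon))$, and it is supported where $y$ is bounded. Also $\Theta_N=-\rho_N^{-,T}(z,z')/(\rho_N^-(z)\rho_N^-(z'))$. By Theorems 1 and 2, $\Theta_N=O((1+|x|)^{-2})$ at displacement $x$, and

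$$
\Theta_N\to\Theta=\Big|\int_0^\infty e^{-\mathrm itx}\sqrt{\omega_y(t)\omega_{y'}(t)}\,dt\Big|^2 .
$$

The $\omega_y$ are exponential tilts of one density, so $(\sqrt{\omega_y\omega_{y'}})^{*m}=\sqrt{\omega_y^{*m}\omega_{y'}^{*m}}$. Plancherel's theorem then gives $\int\Theta^mdx=2\pi\int\omega_y^{*m}\omega_{y'}^{*m}dt$. By dominated convergence, the variance divided by $\sqrt N\int_\Gamma\sqrt q\,|dp|$ tends to

$$
\mathsf V(g)=\frac1{8\pi}\sum_{m\ge1}\frac1{m^2}\Big\|\int g''(y)\,\omega_y^{*m}\,dy\Big\|_2^2
=\frac1{2\pi}\sum_{m\ge1}\frac1{m^2}\Big\|\int g'(y)(t-m\bar t_y)\,\omega_y^{*m}\,dy\Big\|_2^2,\tag{5.4}
$$

with norms in $L^2(dt)$. The second form uses $\partial_y\omega_y^{*m}=2(t-m\bar t_y)\omega_y^{*m}$.

Let $g_\delta$ increase from 0 to 1 on $[b-\delta,b+\delta]$. By (4.5) with $n=2$ and the boundedness of the rescaled density, the statistic $A_N(1,g_\delta-\mathbf 1_{y>b})$ has variance $O(\delta\sqrt N)$.

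The density $\omega_y^{*m}$ is log-concave, so its maximum is at most the reciprocal of its standard deviation [18, Lemma 5.5]. Hence $\|(t-m\bar t_y)\omega_y^{*m}\|_2^2=O(\sqrt m)$, locally uniformly in $y$. We may therefore let $\delta\to0$ term by term in (5.4), and $\mathsf V(g_\delta)\to v(b)$. The triangle inequality for standard deviations now proves (5.3).

For the limit law, take a smooth $g$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Since $\omega_y\le1$ for $y\ge0$, the first form of (5.4) gives $\mathsf V(g(\cdot/R))=O(R^{-2})$. The function $\mathbf 1_{y>b}-g(y/R)$ has compact support, so its statistic is asymptotically Gaussian by Theorem 3. After centring and division by $N^{1/4}$, this statistic approximates $\mathcal N_b$ in $L^2$ with limiting error $O(1/R)$. Let $R\to\infty$. ∎

As $b\to\infty$, the density $\omega_b$ approaches a translate of the standard normal density. For that density the integral in (5.3) equals $\sqrt m/(4\sqrt\pi)$, and the series returns the bulk constant $\zeta(3/2)/(8\pi^{3/2})$.

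## 6 Summary

For admissible potentials and points within $O(N^{-1/2})$ of the boundary, the relation found in [1] between Gaussian zeros and the determinantal plasma holds at every order. In both systems the truncated correlation between separated groups of points is given to leading order by the tree sum (4.1). Each link carries the coupling $c_{ij}$ and applies one normal derivative at each of its ends.

The couplings have opposite signs in the two systems because the plasma is governed by Gram determinants and the zeros by reciprocals of such determinants. The tree sum also gives the exact size of the correlations, and it leads to the fluctuation formulas (5.1)–(5.3).
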